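\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\bar F}

\begin{document}
\title{On Unique and Multiple Equilibria in Cournot Competition with\\ Private Demand Information and Non-Negative Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Cournot competition with linear demand, a non-negative price and positive constant marginal costs when firms have private information about the demand intercept. Our main result concerns the duopoly in which the intercept is the sum of two independent, non-negative components, each observed by one firm. If the components have densities with increasing failure rate (IFR), then there is exactly one Bayesian equilibrium, even when mixed strategies are allowed, and it is pure and continuous. For any number of firms, we show that there is at most one pure equilibrium if the firms observe nested sets of independent additive IFR shocks and the independent unobserved remainder has decreasing mean residual demand (DMRD). Without nested information, uniqueness fails in large markets: for every shock distribution on $[0,1]$ with a bounded density, we construct markets with informed and uninformed firms of unequal costs that have at least two pure equilibria.
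\end{abstract}

\noindent{\small\textbf{Keywords:} Bayesian Cournot Equilibrium, Non-Negative Price, Uniqueness, Increasing Failure Rate, Mean Residual Demand}\\
{\small\textbf{JEL Classification:} C72, D43, D82}

\section{Introduction}
When the intercept of a linear demand curve is random and the price cannot fall below zero, the expected price is convex in output and the Cournot game may have several equilibria \citep{Lag07}. \citet{Lag06} restores uniqueness through conditions on the hazard rate of the intercept. \citet{LM20} show that either decreasing mean residual demand (DMRD) or an increasing generalized failure rate (IGFR) is enough. In these papers all firms hold the same information. The game is then a complete information game with a modified demand curve, a setting for which general uniqueness theorems are available \citep{MQ13}.

Much of the interest in demand uncertainty, however, comes from markets in which firms know different things. The standard models \citep{Vi84,Ga85} let the price become negative, which makes payoffs quadratic. Imposing the constraint can change their conclusions \citep{MT98}, and it puts the equilibrium itself in doubt. \citet{EHMS10} give simple duopolies with private information that have no pure equilibrium, or more than one. Their uniqueness theorem concerns two types of firms of which one is better informed, and their results for truncated demand use conditions that keep output away from the region of zero price. \citet{Hu14} finds multiple equilibria with truncated linear demand and private costs. The usual general tools do not apply. Truncated payoffs are not concave, so the monotonicity condition of \citet{Ui16} fails, and they have neither increasing nor decreasing differences in outputs.

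In this paper we ask whether a condition on the distribution of demand can still guarantee uniqueness. The difficulty is that each firm now faces the intercept net of its rivals' outputs, and the distribution of this residual is endogenous. We obtain three results, all for positive constant marginal costs that may differ across firms.

The main result, Theorem~\ref{thm:duopoly}, treats two-sided private information. Two firms each observe one of two independent, non-negative components whose sum is the intercept. This additive structure follows \citet{Ga85}, with noiseless signals and without normality. If the components have the increasing failure rate (IFR) property, then there is exactly one equilibrium among all pure and mixed strategy profiles. We impose no bound on the amount of uncertainty or on the probability of a zero price. To our knowledge, no earlier uniqueness theorem under hazard rate conditions allows both a binding price constraint and firms whose information is not ordered.

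Theorem~\ref{thm:nested} allows any number of firms and any number of nested levels of information. If the observed shocks are IFR and the unobserved remainder is DMRD, all being independent, then there is at most one pure equilibrium. For positive costs, this contains the DMRD uniqueness result of \citet{LM20} as the case in which nothing is observed.

Theorem~\ref{thm:multiple} shows that one cannot drop both the restriction to two firms and the restriction to nested information. For every shock distribution on $[0,1]$ with a bounded density, IFR or not, some large markets with dispersed information and two cost levels have multiple pure equilibria.

\subsection{Outline}
Section~\ref{sec:model} describes the game and collects the facts about distributions and best replies that we need. Section~\ref{sec:sufficient} proves the two uniqueness theorems. Section~\ref{sec:multiple} constructs the markets with multiple equilibria.

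\section{Model and Definitions}\label{sec:model}
\subsection{Cournot Model}
Finitely many risk neutral firms choose outputs $x_i\ge0$ simultaneously. Firm $i$ has constant marginal cost $c_i>0$. At total output $x=\sum_i x_i$ the price is $(\alpha-x)_+$, where $\alpha\ge0$ is random and $\ex\alpha<\infty$. Before choosing, firm $i$ receives a signal, which generates the $\sigma$-field $\mathcal F_i$. Its interim payoff is
\[
x_i\big(\ex[(\alpha-x)_+\mid\mathcal F_i]-c_i\big).
\]
A strategy assigns, measurably, a distribution over outputs to each signal, and firms randomize independently. A strategy is \emph{pure} if these distributions are almost surely point masses. In an \emph{equilibrium}, each firm uses only outputs that maximize its interim payoff, for almost every signal. Strategies that agree almost surely are identified.

We consider two information structures in Section~\ref{sec:sufficient}. In both, the summands are independent and non-negative.
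\begin{itemize}[itemsep=0pt]
\item \emph{Two-sided information.} There are two firms, $\alpha=\theta_1+\theta_2$, and firm $i$ observes $\theta_i$.
\item \emph{Nested information.} There are any number of firms, $\alpha=a+\theta_1+\dots+\theta_K+\varepsilon$ for a constant $a\ge0$, and firm $i$ observes $(\theta_1,\dots,\theta_{k_i})$ for some $k_i\in\{0,\dots,K\}$.
\end{itemize}

\subsection{Probabilistic Notions}
Let $\theta\ge0$ have a density, a finite mean and distribution function $F$, and let $L$ and $H\le\infty$ be the endpoints of its support. We regard the tail $\F=1-F$ as a function on all of $\R$. For $t<H$, the \emph{mean residual demand} is $m(t)=\ex[\theta-t\mid\theta>t]$. We call $\theta$ \emph{DMRD} if $m$ is non-increasing, and \emph{IFR} if $\log\F$ is concave on $(-\infty,H)$. Every log-concave density is IFR, and a log-concave tail implies that $m$ is non-increasing \citep{BB05}. The IFR class thus includes the uniform, exponential and truncated normal distributions.

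If $\theta$ is IFR, we take its \emph{hazard rate} $h$ to be the left derivative of $-\log\F$. It is non-decreasing, left-continuous and zero on $(-\infty,0]$. Moreover, $F$ is strictly increasing between $L$ and $H$, and
\begin{equation}\label{eq:ifr}
\F(t+u)\le\F(t)\exp(-u\,h(t))\qquad\text{for all }t<H,\ u\in\R .
\end{equation}
Integrating \eqref{eq:ifr} over $u>0$, and using the monotonicity of $m$, gives
\begin{equation}\label{eq:mrd}
m(t)h(t)\le1\quad(t<H),\qquad\qquad m(t)\le\ex\theta\quad(0\le t<H).
\end{equation}

Call a pair $(A,B)$ of non-negative, non-decreasing functions on $\R$ \emph{regular} if $B\le1$, the two functions vanish at the same points, and $A/B$ is non-decreasing on $\{B>0\}$. The next lemma is a form of the characterization of the hazard rate order in \citet{Ca88}. We include a proof for completeness.

\begin{lemma}\label{lem:regular}
If $\theta$ is IFR and $(A,B)$ is regular, then the pair $\big(\ex A(\cdot+\theta),\ex B(\cdot+\theta)\big)$ is regular, provided that it is finite.
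\end{lemma}
\begin{proof}
Only the monotonicity of the ratio needs proof. Write $A=\rho B$ with $\rho\ge0$ non-decreasing. Since $\theta$ has a density, we may take $\rho$ and $B$ left-continuous. Each is then a positive mixture of indicators of open half-lines $(b,\infty)$ with $b\ge-\infty$. Let $\nu$ be the mixing measure of $B$. By linearity in $\rho$, it suffices to treat the indicator of $(r,\infty)$ for finite $r$. The ratio at $z$ is then $N/(N+D)$, where
\[
N(z)=\int\F(\max\{b,r\}-z)\,\nu(db),\qquad D(z)=\int_{b<r}\big(\F(b-z)-\F(r-z)\big)\,\nu(db).
\]
As long as $\F(r-z)=0$, we have $N(z)=0$. For larger $z$, log-concavity of $\F$ makes $N(z)/\F(r-z)$ non-decreasing and $D(z)/\F(r-z)$ non-increasing.
\end{proof}

\subsection{Best Replies}
Suppose that the intercept net of the rivals' outputs is $t+W$, where the firm knows $t\in\R$, its \emph{type}, and $W$ is random with $\ex W_+<\infty$. We let the firm choose its \emph{slack} $y\le t$, so that it produces $t-y$. The expected price is then $G(y)=\ex(y+W)_+$. This function is convex, has left derivative $\pr(y+W>0)$, and is strictly increasing wherever it is positive. For a marginal cost $c>0$, let $\tau$ be the unique solution of $G(\tau)=c$, and define
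\[
M(y)=\begin{cases}\dfrac{G(y)-c}{\pr(y+W>0)},&y>\tau,\\[2mm]0,&y\le\tau,\end{cases}
\qquad\qquad
\Gamma(t)=\operatorname*{arg\,max}_{y\le t}\ (t-y)\big(G(y)-c\big).
\]
Note that $\Gamma(t)$ is defined for every real $t$, including types that never occur.

\begin{lemma}\label{lem:reply}
\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item If $t\le\tau$, then $\Gamma(t)=\{t\}$. If $t>\tau$, then $\Gamma(t)$ is a non-empty compact subset of $(\tau,t)$. In both cases, $t=y+M(y)$ for all $y\in\Gamma(t)$.
\item If $t<t'$, $y\in\Gamma(t)$ and $y'\in\Gamma(t')$, then $y'-y\ge(t'-t)/2$. In particular, $\Gamma(t)$ is a singleton for all but countably many $t$.
\item Each $y\in\R$ lies in $[\min\Gamma(t),\max\Gamma(t)]$ for exactly one $t=:T(y)$. The function $T$ is non-decreasing and $2$-Lipschitz.
\item If $G_k\to G$ uniformly, $c_k\to c$ and $\Gamma(t)=\{y\}$, then any corresponding maximizers $y_k\in\Gamma_k(t)$ converge to $y$.
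\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $t\le\tau$, every positive output makes a loss. If $t>\tau$, the profit is continuous and is positive exactly on $(\tau,t)$. At a maximizer its left derivative is non-negative and its right derivative is non-positive. By convexity of $G$, the former is at most the latter. Hence both vanish, which gives $t-y=M(y)$.

(ii) We first show that $y<y'$. This is clear if $t\le\tau$, so let $t>\tau$. If $y'<y$, adding the two optimality inequalities gives $(t'-t)(G(y')-G(y))\ge0$, which is false. The case $y=y'$ is excluded by (i). Next, for $\tau\le y<y'$, convexity gives $G(y')-c\le G(y)-c+(y'-y)\pr(y'+W>0)$. Therefore $M(y')\le M(y)+y'-y$. This inequality extends to all $y<y'$, because $M=0$ up to $\tau$. Now apply (i).

Part (iv), and the fact that $\Gamma$ is locally bounded with closed graph, follow from the maximum theorem. For (iii), the number $t=\sup\{t':\min\Gamma(t')\le y\}$ is finite by (ii), and the closed graph gives $\min\Gamma(t)\le y\le\max\Gamma(t)$. The remaining claims follow from (ii).
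\end{proof}

\section{Sufficient Conditions}\label{sec:sufficient}
The benchmark without private information is the following. Here IGFR means that $t$ times the hazard rate at $t$ is non-decreasing.

\begin{theorem}[\citealp{LM20}]\label{thm:LM}
Suppose that the firms receive no signals and have a common marginal cost $c<\ex\alpha$. If $\alpha$ is DMRD or IGFR, then there is exactly one symmetric pure equilibrium.
\end{theorem}

In the notation of Lemma~\ref{lem:reply}, the DMRD property makes $M$ non-decreasing. With private information, $M$ depends on the rivals' strategies, so its monotonicity cannot simply be assumed.

\subsection{Two-Sided Information}
\begin{theorem}\label{thm:duopoly}
Consider the duopoly with two-sided information and $c_1,c_2>0$. If the independent, non-negative components $\theta_1$ and $\theta_2$ are IFR, then there is exactly one equilibrium in pure or mixed strategies. It is pure, and each firm's output is a continuous function of its signal.
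\end{theorem}

Most of the proof consists in showing that equilibrium strategies cannot jump. A jump by one firm must be matched by a jump of the other (Lemma~\ref{lem:gaps}). Matched jumps force expected output to exceed the expected intercept by a definite margin (Lemma~\ref{lem:excess}). Non-negativity of the components rules out a margin of that size (Lemma~\ref{lem:nogaps}). We then compare two equilibria by translating one until it touches the other. This last idea is borrowed from the sliding method of \citet{BN91}, and a similar device is used in global games \citep{FMP03}.

Fix an equilibrium, let $\{i,j\}=\{1,2\}$, and put $Y_i=\theta_i-x_i$. Firm $i$ solves the problem of Lemma~\ref{lem:reply} with $t=\theta_i$, $W=Y_j$ and $c=c_i$. This defines $G_i,\tau_i,M_i,\Gamma_i$ and $T_i$. Since $\theta_i$ is atomless, Lemma~\ref{lem:reply}(ii) shows that the equilibrium is pure. Moreover $T_i(Y_i)=\theta_i$. Hence $Y_i$ is atomless, and $\{Y_i>y\}=\{\theta_i>T_i(y)\}$ up to a null set. It follows that $G_i$ is continuously differentiable, with
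\begin{equation}\label{eq:G}
G_i(y)=\ex\big[y+Y_j\,;\,\theta_j>T_j(-y)\big],\qquad G_i'(y)=\F_j\big(T_j(-y)\big),
\end{equation}
where $\ex[Z;E]=\ex[Z\mathbf 1_E]$. For $y>\tau_i$ we have $G_i'(y)>0$, so $T_j(-y)<H_j$ and
\begin{equation}\label{eq:M}
M_i(y)\le y+\ex\big[Y_j\mid\theta_j>T_j(-y)\big]-c_i .
\end{equation}
As $\min\Gamma_i(0)\le Y_i\le\theta_i$, the number
\[
w=\ex Y_1+\ex Y_2=\ex(\alpha-x)
\]
is finite. The central quantity in the proof is
\[
r_i(y)=M_i(y)\,h_j\big(T_j(-y)\big)\quad\text{for }y>\tau_i,\qquad r_i(y)=0\quad\text{for }y\le\tau_i .
\]
It is a generalized failure rate across firms: one firm's output, times the hazard rate of its rival's signal at the point where the price reaches zero.

On $(\tau_i,\infty)$ the function $\log G_i'$ is locally Lipschitz, and for almost every $y$,
\begin{equation}\label{eq:diff}
G_i''(y)=G_i'(y)\,h_j\big(T_j(-y)\big)\,T_j'(-y),\qquad M_i'(y)=1-r_i(y)\,T_j'(-y).
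\end{equation}
The chain rule is valid because $\log\F_j$ has countably many kinks, and each is the image of at most one point with $T_j'>0$.

The set $R_i=\bigcup_t\Gamma_i(t)=\{y:y\in\Gamma_i(T_i(y))\}$ is closed, and $T_i(y)=y+M_i(y)$ on it. We call the components of its complement the \emph{gaps} of firm $i$. If $(u,v)$ is a gap, then $T_i$ equals a constant $t$ on $[u,v]$, both endpoints belong to $\Gamma_i(t)$, and $\tau_i<u<v<t$. We use three observations.
\begin{enumerate}[itemsep=0pt,label=(\Alph*)]
\item If $(u,v)$ is a gap of firm $i$, then $G_i$ is not affine on $[u,v]$. Otherwise the profit would be strictly concave there.
\item If $(u,v)$ is a gap of firm $i$, then $G_j$ is affine on $[-v,-u]$, by \eqref{eq:G}.
\item If $G_i$ is affine on an interval contained in $R_i$, then on that interval $T_i$ has slope $1$ below $\tau_i$ and slope $2$ above $\tau_i$.
\end{enumerate}

\begin{lemma}\label{lem:gaps}
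\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item If $u<v$ both belong to $\Gamma_i(t)$, then $r_i(u)>1$.
\item If $(u,v)$ is a gap of firm $i$, then firm $j$ has a gap $(u',v')$ with $-v<u'<-u<v'$. We call $g=-u-u'>0$ the \emph{overlap} of $(u,v)$.
\item If, in addition, $G_i'$ is constant on $[v-e,v]$, then $e<g$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\pi(y)=(t-y)(G_i(y)-c_i)$. We have $t-u=M_i(u)$ and $T_j'\le2$, and $h_j(T_j(-y))$ is non-increasing in $y$. By \eqref{eq:diff}, for almost every $y\in(u,v)$,
\[
\frac{\pi''(y)}{G_i'(y)}=-2+(t-y)\,h_j\big(T_j(-y)\big)\,T_j'(-y)\le-2+2\,r_i(u)\,\frac{t-y}{t-u}.
\]
If $r_i(u)\le1$, then $\pi$ is strictly concave on $[u,v]$ and cannot be maximal at both ends.

(ii) and (iii). Let $t=T_i(u)$ and $U=\pi(u)=\pi(v)>0$. The first order conditions give
\[
b_0:=G_i'(u)=\frac{U}{(t-u)^2}\ <\ b_1:=G_i'(v)=\frac{U}{(t-v)^2}.
\]
Consequently,
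\begin{equation}\label{eq:geo}
\int_u^vG_i'(y)\,dy=\frac{U}{t-v}-\frac{U}{t-u}=(v-u)\sqrt{b_0b_1}.
\end{equation}

By (A) and (B), no gap of firm $j$ is contained in $[-v,-u]$. So every gap of firm $j$ that meets this interval contains one of its endpoints. If $-u$ lies in a gap $(u',v')$, put $g=-u-u'$. In this case $u'>-v$, since otherwise $G_i$ would be affine on $[u,v]$ by (B). If $-u$ lies in no gap, put $g=0$. In either case $G_i'=b_0$ on $[u,u+g]$.

The interval $[-v,-u-g]$ consists of a possibly empty initial segment lying in a gap of firm $j$, followed by a segment of $R_j$. By (C), $T_j$ is convex on it. Since $\log\F_j$ is concave and non-increasing, \eqref{eq:G} shows that $\log G_i'$ is concave on $[u+g,v]$.

Take any $e\ge0$ such that $G_i'=b_1$ on $[v-e,v]$. Then $u+g<v-e$, because $b_0<b_1$. On $[u+g,v-e]$ the function $\log G_i'$ lies above its chord. By Jensen's inequality, the average of $G_i'$ over this interval therefore strictly exceeds $\sqrt{b_0b_1}$. Comparing with \eqref{eq:geo},
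\[
g\,b_0+e\,b_1<(g+e)\sqrt{b_0b_1},\qquad\text{that is,}\qquad e\sqrt{b_1}<g\sqrt{b_0}.
\]
Thus $g>e$. Taking $e=0$ gives $g>0$, which proves (ii). The general case is (iii).
\end{proof}

\begin{lemma}\label{lem:excess}
Let $z_1\in R_1$ and $z_2\in R_2$ satisfy $T_1(z_1)=T_1(-z_2)$ and $T_2(z_2)=T_2(-z_1)$. If $r_1(z_1)\ge1$ and $r_2(z_2)\ge1$, then $w<3(z_1+z_2)$.
\end{lemma}
\begin{proof}
For every $y$ we have $M_j(y)\ge G_j(y)-c_j\ge y+\ex Y_i-c_j$. As $\theta_j=Y_j+M_j(Y_j)$, this gives
\[
2Y_j\le\theta_j-\ex Y_i+c_j\qquad\text{almost surely}.
\]
Put $t_j=T_j(-z_i)=z_j+M_j(z_j)$. Since $z_i>\tau_i$, inequality \eqref{eq:M} yields
\[
2M_i(z_i)\le2z_i+t_j+m_j(t_j)-\ex Y_i+c_j-2c_i .
\]
By \eqref{eq:mrd} and $r_i(z_i)\ge1$, we have $m_j(t_j)\le1/h_j(t_j)\le M_i(z_i)$. Hence
\[
M_i(z_i)-M_j(z_j)\le2z_i+z_j-\ex Y_i+c_j-2c_i .
\]
Summing over $i=1,2$ gives $w\le3(z_1+z_2)-c_1-c_2$.
\end{proof}

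\begin{lemma}\label{lem:nogaps}
For $i=1,2$ and every $y\in\R$, we have $T_i(y)=y+M_i(y)$ and $r_i(y)\le1$. Every $\Gamma_i(t)$ consists of a single point $y_i(t)$, which is continuous in $t$.
\end{lemma}
\begin{proof}
\emph{Step 1: a lower bound on $w$.} Let $s_i=-\max\Gamma_i(0)\ge0$, so that $T_i(-s_i)=0$ and $M_i(-s_i)=s_i$. Since $\theta_i>0$ almost surely, \eqref{eq:G} gives $G_j'=1$ on $[s_i,\infty)$. Let $v_j$ be the least point of $R_j\cap[s_i,\infty)$, and put $e_j=v_j-s_i$. We claim that
\begin{equation}\label{eq:lower}
w\ge-e_1-e_2\qquad\text{if neither $r_1$ nor $r_2$ is identically zero.}
\end{equation}

Take $z$ with $r_j(z)>0$. Then $z>\tau_j$ and $T_i(-z)>0$, so $\tau_j<z<s_i$. By (A), $[v_j,\infty)\subset R_j$, and by (C), $T_j$ has slope $2$ there. With $t=T_j(s_i)=T_j(v_j)\ge v_j\ge0$, we therefore have $Y_j=v_j+(\theta_j-t)/2$ on $\{\theta_j>t\}$. If $s_i>0$, then $-s_i>\tau_i$, and \eqref{eq:M} and \eqref{eq:mrd} give
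\[
s_i=M_i(-s_i)\le e_j+\tfrac12m_j(t)\le e_j+\tfrac12\ex\theta_j .
\]
The bound $s_i\le e_j+\frac12\ex\theta_j$ is trivial if $s_i=0$. On the other hand, Lemma~\ref{lem:reply}(ii) gives $Y_i\ge-s_i+\theta_i/2$. Hence $\ex Y_i\ge\frac12\ex\theta_i-\frac12\ex\theta_j-e_j$, and summing over $i$ proves \eqref{eq:lower}.

\emph{Step 2: there are no gaps.} Suppose that $(u,v)$ is a gap of firm $i$, and take $(u',v')$ and $g$ from Lemma~\ref{lem:gaps}. Then $r_i(u)>1$ and $r_j(u')>1$. Also $-u\in(u',v')$ and $-u'\in(u,v)$. Lemma~\ref{lem:excess} therefore applies to $(z_i,z_j)=(u,u')$ and gives $w<-3g$. Thus $w<0$, and every gap of either firm has overlap less than $|w|/3$.

If $e_k>0$ for a firm $k$, then $v_k$ is the right end of a gap of that firm, and $G_k'=1$ on $[v_k-e_k,v_k]$. Lemma~\ref{lem:gaps}(iii) then gives $e_k<|w|/3$. By \eqref{eq:lower}, we obtain $|w|\le e_1+e_2<2|w|/3$, a contradiction. Hence $R_1=R_2=\R$ and $e_1=e_2=0$, and $T_i(y)=y+M_i(y)$ everywhere.

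\emph{Step 3: $r_i\le1$.} If $y>\tau_i$ and $-y\le\tau_j$, then $T_j(-y)=-y$. In this case \eqref{eq:M} and $Y_j\le\theta_j$ give $M_i(y)\le m_j(-y)$, so $r_i(y)\le1$ by \eqref{eq:mrd}. The set $\{r_i>1\}$ is therefore contained in $(\tau_i,-\tau_j)$. It is open, because $h_j$ is lower semicontinuous.

Suppose that this set is non-empty. It then contains a point $y$ such that \eqref{eq:diff} holds for firm $i$ at $y$ and for firm $j$ at $-y$. Writing $p=T_i'(y)\ge0$ and $q=T_j'(-y)\ge0$, Step~2 gives
\[
p+r_i(y)\,q=2=q+r_j(-y)\,p .
\]
If $p=0$, then $q=2$ and $r_i(y)=1$, which is excluded. So $p>0$, and the identity $p\,(r_j(-y)-1)=q\,(r_i(y)-1)$ shows that $r_j(-y)\ge1$. Lemma~\ref{lem:excess} with $(z_i,z_j)=(y,-y)$ now gives $w<0$, whereas \eqref{eq:lower} gives $w\ge0$. Hence $r_i\le1$ everywhere.

By Lemma~\ref{lem:gaps}(i), every $\Gamma_i(t)$ is then a singleton. So $T_i$ is a continuous increasing bijection of $\R$, and $y_i=T_i^{-1}$ is continuous.
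\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:duopoly}]
\emph{Existence.} We use the standard fixed point argument in monotone strategies \citep[cf.][]{At01}, applied to slacks. Choose $\kappa\ge0$ with $\ex(\theta_j-\kappa)_+<c_i$ for $i=1,2$. Let $\mathcal K_i$ be the set of non-decreasing functions $y$ on $[0,\infty)$ with $-\kappa\le y(t)\le t$. This set is convex, and it is compact in $L^1(F_i)$ by Helly's theorem and dominated convergence. Against any element of $\mathcal K_j$ we have $\tau_i>-\kappa$. By Lemma~\ref{lem:reply}, the best reply is therefore an almost surely unique element of $\mathcal K_i$. Convergence in $L^1(F_j)$ implies uniform convergence of $G_i$, so the best reply is continuous by Lemma~\ref{lem:reply}(iv) and dominated convergence. Schauder's theorem yields an equilibrium.

\emph{Uniqueness.} Take two equilibria, and mark the objects of the second with a tilde. Lemma~\ref{lem:nogaps} applies to both. We have $y_j(t)=t$ for $t\le\tau_j$. For large $y$ we have $G_j(y)=y+\ex Y_i$, so $y_j(t)=(t-\ex Y_i+c_j)/2$ for large $t$. Hence $\delta_j=\tilde y_j-y_j$ is continuous, zero near $-\infty$ and constant near $+\infty$. Define
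\[
\Delta_j(t)=\ex\big[\delta_j(\theta_j)\mid\theta_j>t\big]\qquad(t<H_j),
\]
and put $\Delta_j(H_j)=\delta_j(H_j)$ if $H_j$ is finite. The function $\Delta_j$ is continuous and constant for $t\le L_j$. If $H_j=\infty$, it is also constant for large $t$. So the maximum
\[
d=\max_{j,t}|\Delta_j(t)|
\]
is attained. If $d=0$, then $\delta_j(\theta_j)=0$ almost surely and the equilibria coincide. Suppose that $d>0$. Exchanging the equilibria if necessary, fix $j$ and $t_0$ with $\Delta_j(t_0)=d$.

We first find a point $t$ such that
\begin{equation}\label{eq:touch}
\Delta_j(t)=\delta_j(t)=d .
\end{equation}
If $t_0=H_j$, take $t=t_0$. Otherwise, note that $t\mapsto\ex[\delta_j(\theta_j)-d\,;\,\theta_j>t]$ attains its maximum, zero, at $t_0$. If $L_j<t_0<H_j$, this forces $\delta_j(t_0)=d$, because $\delta_j$ is continuous and $F_j$ is strictly increasing near $t_0$. If $t_0\le L_j$, then $\Delta_j=d$ on $(-\infty,L_j]$, and the same argument applied to the right of $L_j$ gives $\delta_j(L_j)\ge d$. Since $\delta_j$ vanishes near $-\infty$, some $t\le L_j$ satisfies \eqref{eq:touch}.

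Put $z=y_j(t)$ and $q=t-z$. Then $T_j(z)=\tilde T_j(z+d)=t$, and
\[
M_j(z)=q,\qquad \tilde M_j(z+d)=q-d\ge0 .
\]
In particular $q>0$, so $z>\tau_j$. By \eqref{eq:G} and \eqref{eq:touch},
\[
\tilde G_i(-z-d)=G_i(-z),\qquad \tilde G_i'(-z-d)=G_i'(-z).
\]
Therefore $\tilde M_i(-z-d)=M_i(-z)$. Writing $t'=T_i(-z)<H_i$, Lemma~\ref{lem:nogaps} gives $\tilde T_i(-z-d)=t'-d$. Furthermore, $\Delta_i(t')\ge-d$ implies
\[
G_j(z)=\ex[z+Y_i\,;\,\theta_i>t']\le\ex[z+d+\tilde Y_i\,;\,\theta_i>t']\le\tilde G_j(z+d).
\]
The inequality $\tilde G_j-c_j\le\tilde M_j\tilde G_j'$ holds everywhere. Combining these facts,
\[
q\,\F_i(t')=G_j(z)-c_j\le\tilde G_j(z+d)-c_j\le(q-d)\,\F_i(t'-d).
\]
Finally, $q\,h_i(t')=r_j(z)\le1$, so \eqref{eq:ifr} gives $\F_i(t'-d)\le\F_i(t')\exp(d/q)$. Dividing by $q\F_i(t')>0$, we obtain $1\le(1-d/q)\exp(d/q)$. This is false for $d>0$.
\end{proof}

\begin{remark}
If $F_1=F_2$ and $c_1=c_2$, the equilibrium is symmetric, since exchanging the firms gives an equilibrium again. Some restriction on costs is needed: with zero costs and bounded components, any pair of outputs above $H_1+H_2$ is an equilibrium. Our proof uses the log-concavity of the tails in Lemma~\ref{lem:gaps}, and it uses in \eqref{eq:G} that the signals are independent and together determine $\alpha$. We do not know whether the theorem extends to DMRD or IGFR components, or to an additional component that neither firm observes.
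\end{remark}

\subsection{Nested Information}
With nested information, the monotonicity of mean residual demand passes from each level of information to the coarser ones. The proof applies the backward reply construction for aggregative games \citep[see][]{No85} one level at a time.

\begin{theorem}\label{thm:nested}
Consider any number of firms with nested information and positive marginal costs. If $\theta_1,\dots,\theta_K$ are IFR and $\varepsilon$ is DMRD or zero, then there is at most one pure equilibrium. If moreover $K=1$ and $\varepsilon=0$, so that each firm knows either $\alpha$ or only its distribution, then there is exactly one.
\end{theorem}
\begin{proof}
We define regular pairs $(A_k,B_k)$ backwards, from the primitives alone. Start with
\[
A_K(z)=\ex(z+\varepsilon)_+,\qquad B_K(z)=\pr(z+\varepsilon>0).
\]
Their ratio is the mean residual demand of $\varepsilon$ at $-z$, so the pair is regular. Given a regular pair $(A_k,B_k)$, define for each firm with $k_i=k$ the non-decreasing function
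\[
Q_i(z)=\Big(\frac{A_k(z)}{B_k(z)}-\frac{c_i}{B_k(z)}\Big)_+ ,
\]
with $Q_i=0$ where $B_k=0$. Then $S_k(z)=z+\sum_{i:k_i=k}Q_i(z)$ is strictly increasing and unbounded in both directions. The function $\psi_k(u)=\sup\{z:S_k(z)\le u\}$ is non-decreasing, and it satisfies $\psi_k(S_k(z))=z$ and $\psi_k(u)\le u$. For $k\ge1$, put
\[
A_{k-1}(z)=\ex A_k\big(\psi_k(z+\theta_k)\big),\qquad B_{k-1}(z)=\ex B_k\big(\psi_k(z+\theta_k)\big).
\]
These are finite, since by induction $A_k(z)-z_+$ is bounded above. Composition with $\psi_k$ preserves regularity, so the new pair is regular by Lemma~\ref{lem:regular}.

Now fix a pure equilibrium, and let $Z_k=a+\theta_1+\dots+\theta_k-\sum_{i:k_i\le k}x_i$. Because information is nested, $Z_k$ is a function of $\theta_1,\dots,\theta_k$. We show by backward induction that
\begin{equation}\label{eq:ind}
\ex[(\alpha-x)_+\mid\theta_1,\dots,\theta_k]=A_k(Z_k),\qquad\pr(\alpha>x\mid\theta_1,\dots,\theta_k)=B_k(Z_k).
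\end{equation}
This holds for $k=K$, since $\alpha-x=Z_K+\varepsilon$. Suppose that it holds for $k$, and let $k_i=k$. Apply Lemma~\ref{lem:reply}(i) with $t=0$ and with the conditional law of $W=\alpha-\sum_{l\ne i}x_l$. It gives $x_i=Q_i(Z_k)$. For $k\ge1$ this means $S_k(Z_k)=Z_{k-1}+\theta_k$, and hence
\begin{equation}\label{eq:forward}
Z_k=\psi_k(Z_{k-1}+\theta_k).
\end{equation}
Integrating over $\theta_k$ gives \eqref{eq:ind} for $k-1$. For $k=0$ we obtain $Z_0=\psi_0(a)$ in the same way. Together with \eqref{eq:forward}, this determines every $Z_k$, and thus every output.

For existence, let $K=1$ and $\varepsilon=0$. Informed firms have $Q_i(z)=(z-c_i)_+$, so $S_1$ is a convex increasing bijection and $\psi_1$ is $1$-Lipschitz. The functions $A_0$ and $B_0(z)=\F_1(-z)$ are continuous. As costs are positive, $S_0$ is continuous too, and hence a bijection. Put $Z_0=\psi_0(a)$, $Z_1=\psi_1(Z_0+\theta_1)$ and $x_i=Q_i(Z_{k_i})$. Then $\alpha-x=Z_1$.

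From the viewpoint of each firm, $Z_1$ has a log-concave tail. It is a constant for an informed firm, and its tail is $u\mapsto\F_1(S_1(u)-Z_0)$ for an uninformed one. So the function $M$ associated with $W=Z_1+x_i$ is non-decreasing, and the equation $y+M(y)=0$ has at most one solution. By construction, $y=-x_i$ solves it. By Lemma~\ref{lem:reply}(i), so does every element of the non-empty set $\Gamma(0)$. Hence $x_i$ is a best reply.
\end{proof}

For general $K$ and $\varepsilon$, the proof identifies the only candidate for a pure equilibrium. We do not claim that this candidate is always an equilibrium.

\section{Multiple Equilibria under Dispersed Information}\label{sec:multiple}
When many firms hold separate pieces of information, the volatility of the price can be self-fulfilling. An active informed firm absorbs about half of the shock that it observes. Since the price is bounded below, lower volatility makes large outputs less attractive to uninformed firms. They contract, the expected price rises, and this justifies the activity of the informed firms.

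Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\Psi(z)=z\Phi(z)+\varphi(z)$. The ratio $\Psi(z)/\Phi(z)$ is the mean residual demand of the standard normal law at $-z$. It increases strictly from $0$ and equals $2\varphi(0)$ at $z=0$. So there is a unique $z^*<0$ with $\Psi(z^*)=\varphi(0)\Phi(z^*)$. Numerically, $\Phi(z^*)\approx0.04$.

\begin{theorem}\label{thm:multiple}
Let $\theta_1,\theta_2,\dots$ be independent, with a common distribution $F$ on $[0,1]$ that has a bounded density. Consider $2n$ firms and $\alpha=a+\theta_1+\dots+\theta_n$. Each firm $i\le n$ observes $\theta_i$ and has marginal cost $c$. The other $n$ firms observe nothing and have marginal cost $1$. For every sufficiently large $n$, there are $a,c>0$ for which the game has both
\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item a pure equilibrium in which every informed firm almost surely has positive output, and
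\item a pure equilibrium in which no informed firm produces.
\end{enumerate}
As $n\to\infty$, the probability of a positive price tends to $1/2$ in (i) and to $\Phi(z^*)$ in (ii).
\end{theorem}

We use the following local limit theorem \citep[Theorem~1.1]{BG24}. Let $X_1,\dots,X_n$ be i.i.d.\ with mean $0$, variance $1$ and a density bounded by $D$. Then the density of $n^{-1/2}\sum_kX_k$ differs from $\varphi$ by at most $CD^2\ex|X_1|^3/\sqrt n$ in supremum norm, where $C$ is an absolute constant. We also need to know that the first order condition of an uninformed firm is sufficient.

\begin{lemma}\label{lem:foc}
Let $\xi_n$ have bounded third absolute moments, and continuous densities that converge uniformly to the density of a normal variable $\xi$. Let $0<\gamma_n\to0$, and suppose that $u_n\pr(\xi_n>0)=\ex(\xi_n)_+-\gamma_n$. For large $n$, the number $u_n$ is positive and maximizes
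\[
\pi_n(u)=u\big(\ex(\xi_n+u_n-u)_+-\gamma_n\big)\qquad\text{over }u\ge0 .
\]
\end{lemma}
\begin{proof}
We have $u_n\to u^*=\ex[\xi\mid\xi>0]>0$. The functions $\pi_n$ converge locally uniformly, together with their first two derivatives, to $\pi(u)=u\,\ex(\xi+u^*-u)_+$. The second factor of $\pi$ is log-concave, so $(\log\pi)''<0$ on $(0,\infty)$. Since $\pi'(u^*)=0$, the point $u^*$ is the unique maximizer of $\pi$, and $\pi''(u^*)<0$. The bound $\pi_n(u)\le\ex|\xi_n+u_n|^3/u$ confines the maximizers of $\pi_n$ to a fixed compact set, so they converge to $u^*$. For large $n$, $\pi_n$ is strictly concave on a fixed neighborhood of $u^*$, and $\pi_n'(u_n)=0$. Hence $u_n$ is the maximizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multiple}]
Let $\sigma^2$ be the variance of $F$, and put $s=\sigma\sqrt n$. All normalized sums below have independent, uniformly bounded summands, so their fourth moments are bounded.

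\emph{Equilibrium (i), and the choice of $a$ and $c$.} Let $\mathcal K$ be the set of functions $y$ on $[0,1]$ such that $0\le y(t)\le t$ and $y(t)-t/2$ is non-decreasing. It is convex and compact in $L^1(F)$. For $y\in\mathcal K$, put
\[
Y_k=y(\theta_k),\qquad W=\sum_{k=2}^n(Y_k-\ex Y_k),\qquad c=\ex W_+>0 .
\]
For this $W$ and $c$ we have $\tau=0$. By Lemma~\ref{lem:reply}, the best reply $t\mapsto\min\Gamma(t)$ belongs to $\mathcal K$ and depends continuously on $y$. Schauder's theorem gives a fixed point. From now on $y$, $Y_k$, $W$ and $c$ refer to it.

The variable $Y_1$ takes values in $[0,1]$ and has variance at least $\sigma^2/4$. Its density is at most twice the bound on the density of $F$. The local limit theorem therefore applies with constants independent of $n$. In particular $G'\to1/2$ uniformly on $[0,1]$, so that $M(z)=(G(z)-G(0))/G'(z)=z+o(1)$ there. Since $t=y(t)+M(y(t))$, we get $y(t)=t/2+o(1)$ uniformly. Hence the variance of $Y_1$ tends to $\sigma^2/4$. The densities of $W/s$ and of $\xi_n=(Y_1+W)/s$ thus converge uniformly to that of the centered normal law with variance $1/4$. Define
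\[
\bar x=\frac{\ex(Y_1+W)_+-1}{\pr(Y_1+W>0)},\qquad a=n\bar x-(n-1)\ex Y_1 .
\]
Then
\begin{equation}\label{eq:limits}
\frac cs\to\frac{\varphi(0)}2,\qquad\frac{\bar x}s\to\varphi(0),\qquad\frac a{ns}\to\varphi(0),
\end{equation}
so $a>0$ for large $n$.

Let informed firm $k$ produce $\theta_k-Y_k$, and let each uninformed firm produce $\bar x$. Then $\alpha-x=Y_1+W$. Firm $1$ faces the net intercept $\theta_1+W$, so it plays a best reply. Its output is positive whenever $\theta_1>\tau=0$. By symmetry, the same holds for every informed firm. The uninformed firms play best replies by Lemma~\ref{lem:foc}, with $\gamma_n=1/s$ and $u_n=\bar x/s$. Finally, $\pr(\alpha>x)=\pr(\xi_n>0)\to1/2$.

\emph{Equilibrium (ii).} Keep $a$ and $c$, and put $V_n=\sum_{k\le n}(\theta_k-\ex\theta_k)/s$. For $z\in\R$, let the informed firms produce nothing and let each uninformed firm produce $q(z)=(a+n\ex\theta_1-sz)/n$. Then $\alpha-x=s(z+V_n)$. By \eqref{eq:limits}, $q(z)/s\to\varphi(0)$ locally uniformly in $z$. The first order condition of an uninformed firm is
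\[
\ex(z+V_n)_+-\frac1s-\frac{q(z)}s\,\pr(z+V_n>0)=0 .
\]
The left side is continuous in $z$. It converges locally uniformly to $\Psi(z)-\varphi(0)\Phi(z)$, which changes sign at $z^*$. Hence there are solutions $z_n\to z^*$. By Lemma~\ref{lem:foc}, applied to $z_n+V_n$, the output $q(z_n)$ is a best reply for large $n$.

It remains to check the informed firms. A signal moves the intercept by at most $1$. So, whatever its signal and output, an informed firm expects a price of at most
\[
s\,\ex(z_n+V_n)_++1=s\big(\varphi(0)\Phi(z^*)+o(1)\big).
\]
Since $\Phi(z^*)<1/2$, this is less than $c$ for large $n$, by \eqref{eq:limits}. Producing nothing is therefore optimal. In this equilibrium, $\pr(\alpha>x)\to\Phi(z^*)$.
\end{proof}

\begin{remark}
The multiplicity is caused by the information structure. Take $F$ uniform, and keep the demand and the costs of Theorem~\ref{thm:multiple}. If firm $i\le n$ observed $(\theta_1,\dots,\theta_i)$ instead of $\theta_i$ alone, Theorem~\ref{thm:nested} would allow at most one pure equilibrium. The same holds if the informed firms pooled their signals, or received none.
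\end{remark}

\end{document}
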